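# The Largest Possible Gain from Event-Based Replanning under Local LTL Specifications and Independent Random Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of agents with local linear temporal logic tasks can follow a plan fixed in advance, or it can replan whenever an action finishes. We determine by what factor replanning can raise the long-run rates at which the agents provide their services. Action durations are assumed independent, with atomless distributions of finite variance. Suppose that at most $k$ agents synchronize at a time. For every finite set of duration distributions, we give the exact supremum of this factor over all team sizes, agent models, tasks and replanning rules. It is finite precisely when the distributions have exponential moments. For pairwise synchronization and identically distributed exponential durations, it equals $3+2\sqrt2$. If instead the number $N$ of agents is fixed and the distributions vary, the supremum is $\log_2N+O(\log\log N)$ when every synchronization involves the whole team, and exactly $N$ when subsets may synchronize. For distributions of a common shape and arbitrary scales, we determine it within a factor of 16.

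**Keywords:** Temporal logic, multi-agent planning, synchronization, adaptivity gap, branching random walk.

## 1 Introduction

Linear Temporal Logic (LTL) is widely used to describe long-term missions of robot teams. In the bottom-up setting, each robot has its own formula, which may ask for the help of others. Consider a warehouse where robots travel separately, but lifting a crate takes two of them. Travel times vary. A plan made in advance must name the partners for each lift, so a robot may wait for a late partner while another robot stands free. Such waits cause further waits. Replanning can pair the robots as they arrive, provided that their tasks allow it.

Tumova and Dimarogonas proposed both approaches. In [16], the plan is fixed, and only the collaborating agents wait for each other. In [17], the plan is recomputed at events so as to adapt to the durations, and each synchronization involves the whole team. Remark 3 of [17] notes that this synchronization cannot simply be restricted to the small, dynamically formed classes of dependent agents. The simulations in [17] suggest that adaptation is most useful for agents of different speeds. Neither paper bounds what adaptation can achieve. In particular, they leave open whether a fixed plan must fall further behind as the team grows.

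We answer this question for independent random durations with atomless distributions of finite variance. The *gain* of a replanning policy is the factor by which its service rates exceed what fixed plans can deliver. The contributions are as follows.

1. Suppose that at most $k\ge2$ agents synchronize at a time and that the distributions come from a finite set $\mathfrak F$. The supremum of the gain over all teams, tasks and policies is exactly
$$\lambda_k(\mathfrak F)=\inf\big\{\lambda>0 \;\big|\; \exists\theta>0\ \ \forall\mu\in\mathfrak F:\ k\,\mathbb E\,e^{\theta(X'-\lambda X)}\le1\big\},\tag{1}$$
where $X,X'$ are independent with distribution $\mu$, and $\inf\emptyset=\infty$ (Theorem 1).
2. Suppose that there are $N$ agents and that each duration is distributed as a positive multiple of one variable $X$ of mean 1. The supremum lies between $\Lambda_N(X)/16$ and
$$\Lambda_N(X)=\inf_{\lambda\ge0}\big(\lambda+N\,\mathbb E(X'-\lambda X)^+\big),\tag{2}$$
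where $X'$ is an independent copy of $X$ (Theorem 2).
3. For $N$ agents and unrestricted distributions, the supremum is $\log_2N+O(\log\log N)$ under the team-wide synchronization of [17], and exactly $N$ under subset synchronization (Theorem 3).

The upper bounds are realized by periodic plans. The lower bounds hold against all fixed plans. They use large, specially constructed teams, so they describe the worst case and not a typical mission.

Replanning from local LTL tasks was also studied in [8]. In [11], synchronizations are removed from a given team run, and [18] bounds the cost of a plan when travel times deviate from nominal values within given limits. Benefits of online reordering and reactive planning are measured experimentally in [2, 14]. In parallel computing, [5, 12] analyze prescribed patterns of local synchronization under random task times. The bounds of [5] do not depend on the number of processors and are the closest precedent for our Lemma 3. In our setting the pattern itself is chosen in response to the durations.

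The gain is an adaptivity gap in the sense of [7], and a gap of order $\log N/\log\log N$ for load balancing appears in [9]. Building a non-adaptive solution from a sampled run of an adaptive one is an idea used in stochastic probing [10]. In probability it corresponds to decoupled tangent sequences, for which no dimension-free comparison holds in the maximum norm (see [6]). We are not aware of earlier tight bounds on the gain of replanning for synchronizing agents.

Sec. 2 collects notation and two known results. Sec. 3 states the problem. Sec. 4 converts policies into plans, and Sec. 5 proves the matching lower bounds and the theorems. Sec. 6 evaluates the formulas, and Sec. 7 concludes.

## 2 Preliminaries

A *transition system* (TS) has finitely many states, an initial state, finitely many actions, and a partial deterministic transition function. We use the standard semantics of LTL on infinite words, with $\mathsf G$ denoting "always". Every LTL formula has an equivalent Büchi automaton (BA) [1].

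A *law* is an atomless probability distribution on $(0,\infty)$ with finite variance. We write $x^+=\max(x,0)$ and $\mathbb E[Y;A]=\mathbb E[Y\mathbf 1_A]$. Besides basic facts on martingales, renewal processes and Poisson processes, we need two results.

**Fact 1** (Hammersley, Kingman and Biggins; see [3, 15]). Consider a branching random walk in which each particle has $d\ge2$ children, displaced from it by an independent copy of a random vector $(Y_1,\dots,Y_d)$. Suppose that $\psi(\theta)=\ln\mathbb E\sum_je^{\theta Y_j}$ is finite for some $\theta>0$. Then the largest position in generation $n$, divided by $n$, tends almost surely (a.s.) to $\inf_{\theta>0}\psi(\theta)/\theta$.

**Fact 2** ([13, Theorem 21.1]). If finitely many real-valued convex functions on an interval are nowhere all negative, then some convex combination of them is nonnegative on the whole interval.

## 3 Problem Formulation and Approach

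**Agents and Tasks.** A *team* consists of agents $\mathcal N=\{1,\dots,N\}$, $N\ge2$. Agent $i$ has a TS and a finite set $\Pi_i$ of *services*, and these sets are disjoint. Each of its actions is either *silent* or provides a subset of $\Pi_i$ when it starts. As in [17], every TS is strongly connected and has a silent self-loop at every state. The task of agent $i$ is an LTL formula $\phi_i$ over $\Pi=\bigcup_j\Pi_j$.

We add one assumption to this model. Every action has a law, and each *execution* of the action draws its duration independently from that law.

**Schedules.** A *step* consists of a nonempty *group* $I\subseteq\mathcal N$ and one action for each member. These actions start together. A *schedule* is a sequence of steps in which every agent follows its TS from the initial state.

**Definition 1 (Correctness).** The *local word* of agent $i$ has one letter for each step in which $i$ executes a non-silent action. This letter is the set of all services provided in the step. An infinite schedule is *correct* if, for every $i$, the local word of $i$ is infinite and satisfies $\phi_i$.

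**Plans.** A *plan* is a fixed correct schedule. It is *periodic* if it has the form $uv^\omega$. When a plan is executed, each step starts as soon as its members have finished their previous actions. Let the $n$-th step have group $I_n$ and durations $x_{n,i}$. The agents' completion times satisfy $c_i(0)=0$ and
$$c_i(n)=\begin{cases}\max_{j\in I_n}c_j(n-1)+x_{n,i},& i\in I_n,\\ c_i(n-1),& i\notin I_n.\end{cases}\tag{3}$$
For any finite sequence $w$ of steps, put $R(w)=\max_ic_i(|w|)$ and $r(w)=\mathbb E R(w)$.

A *chain* is a sequence of executions in which each execution is followed by one from a later step, and the group of that later step contains the agent of the former execution. By (3), $R(w)$ is the largest total duration of a chain in $w$. In particular, $R(uv)\le R(u)+R(v)$.

**Remark 1.** Definition 1 is the local satisfaction of [17], with "at the same time" read as "in the same step". The two readings agree a.s. for a plan that begins with one silent self-loop per agent. Indeed, distinct later steps are triggered by the completions of distinct executions, and these a.s. do not coincide. If the tasks contain other agents' services only positively, coincidences are harmless, and a plan satisfies the tasks for all positive durations. The teams constructed in Sec. 5 are of this kind.

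**Policies.** We allow any method of replanning.

**Definition 2 (Policy).** A *policy* chooses the $n$-th step and its start time $t_n$ as a measurable function of a random seed and the durations in steps $1,\dots,n-1$. The times $t_n\ge0$ are non-decreasing, and the members of step $n$ must have finished their previous actions by $t_n$. The policy is *correct* if its schedule is a.s. correct. It is *$k$-wise* if all groups have at most $k$ members, and *team-wide* if every group is a singleton or $\mathcal N$. The last two terms also apply to plans.

This definition even reveals the durations of actions that are still running. Our upper bounds allow this. The policies in our lower bounds use only observed completions, a clock and the seed.

**Example 1.** The event-triggered Alg. 3 of [17] is a team-wide policy. Suppose that its dynamic dependency classes never exceed $k$ agents. Split each team-wide step into one step per class, with the same start time. The BA transitions taken by a class do not depend on services outside it, so correctness is preserved. The algorithm can therefore also be viewed as a $k$-wise policy. In the simulations of [17], $k=2$.

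**Definition 3 (Gain).** A policy or plan *attains* a rate vector $\nu\in[0,\infty)^\Pi$ if a.s., for every service $\pi$,
$$\liminf_{T\to\infty}\frac{\text{number of times $\pi$ is provided in }[0,T]}{T}\ \ge\ \nu_\pi .$$
The *gain* of a correct policy is the infimum of all $\lambda>0$ with the following property: whenever the policy attains $\nu$, some plan for the same team attains $\nu/\lambda$.

**Problem 1.** Find the supremum of the gain over all TSs, tasks and correct policies, given restrictions on the groups, the laws or the number of agents.

Our approach is to run a policy, keep its steps, forget their times, and execute the steps again with fresh durations. The slowdown of this *replay* bounds the gain from above. Conversely, we show that any way of producing schedules with slow replays can be turned into a team for which all plans are slow.

## 4 Problem Solution

### 4.1 From a Policy to a Periodic Plan

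Fix a policy. Let $w_T$ be the sequence of steps started by time $T$, and let $C_T$ be the latest completion time of their actions, or 0 if there are none. Give each execution, whose *real* duration is $X$, an independent *replay* duration $X'$ with the same law. From now on, (3) and $R(w_T)$ are evaluated with the replay durations. Thus $\mathbb E R(w_T)=\mathbb E\,r(w_T)$.

Let $\mathcal F_n$ be generated by the seed and both kinds of durations in the first $n$ steps. The $n$-th step and its start time are $\mathcal F_{n-1}$-measurable. Hence, in the expectation of a sum over executions, each term may be replaced by its conditional mean.

**Lemma 1.** The sequence $w_T$ is a.s. finite, and $\mathbb E\,C_T\le T+O(\sqrt T)$.

**Proof.** The sum of $\min(X,1)$ over the executions in $w_T$ is at most $N(T+1)$. The conditional mean of each term is bounded below by a positive constant. So the expected number of executions is $O(T)$, and $\mathbb E\sum X^2=O(T)$. Finally, $C_T\le T+(\sum X^2)^{1/2}$. ∎

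**Lemma 2.** Suppose that a correct policy attains $\nu$ and that $\mathbb E\,r(w_T)\le\lambda T+o(T)$, where $\lambda>0$. For every $\lambda'>\lambda$, some periodic plan made of steps of the policy attains $\nu/\lambda'$.

**Proof.** By Fatou's lemma, $\liminf r(w_T)/T\le\lambda$ with positive probability, where $T$ ranges over the integers. Fix an outcome with this property for which the schedule is correct, the rates $\nu$ are achieved, and every $w_T$ is finite. For each $i$, fix an accepting run of a BA for $\phi_i$ on the local word.

There are finitely many joint states of the TSs and BAs. We can therefore choose $T_1<T_2<\cdots$ such that $\lim_j r(w_{T_j})/T_j\le\lambda$ and all $w_{T_j}$ end in the same joint state. Write $u=w_{T_1}$ and $w_{T_j}=uv_j$. For large $j$, every BA takes a transition into an accepting state during $v_j$. Then $uv_j^\omega$ is correct.

The time needed for $uv_j^n$ is at most $R(u)$ plus a sum of $n$ independent copies of $R(v_j)$. By the law of large numbers, the plan provides $\pi$ at a rate of at least $\#_\pi(v_j)/r(v_j)$, where $\#_\pi$ counts occurrences of $\pi$. Since $r(v_j)\le r(w_{T_j})$ and $\#_\pi(v_j)\ge\nu_\pi T_j-o(T_j)$, any sufficiently large $j$ works. ∎

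### 4.2 Groups of Bounded Size

Let $f_i(n)$ be the real completion time of the last action of agent $i$ in the first $n$ steps, or 0 if there is none.

**Lemma 3.** Suppose that the policy is $k$-wise and that $\theta,\lambda>0$ satisfy $k\,\mathbb E\,e^{\theta(X'-\lambda X)}\le1$ for every action. Then
$$\mathbb E\,r(w_T)\le\lambda\,\mathbb E\,C_T+\theta^{-1}\ln N .$$
Moreover, for $0<\delta<1$, with probability at least $1-\delta$,
$$c_i(n)\le\lambda f_i(n)+\theta^{-1}\ln(N/\delta)\quad\text{for all $i$ and $n$}.\tag{4}$$

**Proof.** Put
$$\Phi_n=\sum_{i\in\mathcal N}e^{\theta(c_i(n)-\lambda f_i(n))},$$
so that $\Phi_0=N$. Let $j\in I_n$ maximize $c_j(n-1)$. Since $t_n\ge f_j(n-1)$, every $i\in I_n$ satisfies
$$c_i(n)-\lambda f_i(n)\le c_j(n-1)-\lambda f_j(n-1)+X'_{n,i}-\lambda X_{n,i}.$$
There are at most $k$ such agents. Given $\mathcal F_{n-1}$, the expected sum of their new terms is thus at most the old term of $j$. The other terms do not change, so $\Phi_n$ is a nonnegative supermartingale.

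The maximal inequality gives (4). The length of $w_T$ is a stopping time, because $t_{n+1}$ is $\mathcal F_n$-measurable. Hence $\mathbb E\,\Phi_{|w_T|}\le N$. As $R(w_T)\le\lambda C_T+\theta^{-1}\ln\Phi_{|w_T|}$, Jensen's inequality gives the first claim. ∎

**Remark 2.** The proofs of Lemmas 1–3 use neither the absence of atoms nor the equality of the real and replay distributions. They remain valid if either kind of duration is replaced by the constant 1. The plan in Lemma 2 is then evaluated under the replay distributions.

### 4.3 Arbitrary Groups

**Lemma 4.** Suppose that $\lambda,h\ge0$ and $\mathbb E(X'-\lambda X)^+\le h\,\mathbb EX$ for every action. Then every policy satisfies $\mathbb E\,r(w_T)\le(\lambda+Nh)\,\mathbb E\,C_T$.

**Proof.** The executions of a chain occupy non-overlapping real time intervals in $[0,C_T]$. Therefore $R(w_T)\le\lambda C_T+\sum(X'-\lambda X)^+$, where the sum is over all executions in $w_T$. The expectation of the sum is at most $h\,\mathbb E\sum X\le hN\,\mathbb E\,C_T$. ∎

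### 4.4 Team-Wide Synchronization

The next proof uses Burkholder's method of comparing distribution functions [4].

**Lemma 5.** For every team-wide policy and every integer $m\ge2$,
$$\mathbb E\,r(w_T)\le\big(1+m+8Nm^22^{-m}\big)\,\mathbb E\,C_T .$$

**Proof.** Cut $w_T$ into *rounds* just before each step with group $\mathcal N$. Within a round, let $S_i$ and $S_i'$ be the total real and replay durations of agent $i$, and let $M=\max_iS_i$. The sum of $M$ over the rounds is at most $C_T$. The sum of $\max_iS_i'$ over the rounds is $R(w_T)$. It suffices to compare $\mathbb E\max_iS_i'$ with $\mathbb EM$ for the round of a fixed index, taken to be empty if it does not exist.

List all executions one at a time in step order, with durations $X_n,X_n'$. Replace both by 0 for executions outside the round. Membership in the round is known before the durations are drawn. Let $M_n$ be the largest real total of an agent after $n$ executions, and put $Z_n=\min(X_n',M_{n-1})$. Since $M_n\ge\max(X_n,M_{n-1})$,
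$$\mathbb E\sum_n(X_n'-Z_n)=\mathbb E\sum_n(X_n-M_{n-1})^+\le\mathbb EM.\tag{5}$$
Let $U_i$ be the sum of $Z_n$ over the executions of agent $i$. Then $\mathbb EU_i\le\mathbb ES_i'=\mathbb ES_i\le\mathbb EM$.

Fix $i$ and $u>0$. Put $Y_n=\min(X_n/u,1)$, $Y_n'=\min(X_n'/u,1)$ and $b=2-1/m$. Given the past, $Y_n$ and $Y_n'$ are independent with a common mean $y$. By convexity, the conditional mean of $b^{Y_n'}m^{-Y_n}$ is at most
$$\big(1+(1-1/m)y\big)\big(1-(1-1/m)y\big)\le1 .$$
Let $P$ be the product of these factors over those executions of $i$ that come after the partial sum of $U_i$ first exceeds $u$. The partial products form a nonnegative supermartingale, so $\mathbb E[P;U_i>u]\le\mathbb P(U_i>u)$.

Suppose that $U_i>mu$ and $M\le u$. Then $Z_n\le uY_n'\le u$ for all $n$, so the partial sum is at most $2u$ when it first exceeds $u$. Over the executions contributing to $P$, we thus have $\sum Y_n'\ge m-2$ and $\sum Y_n\le1$. Hence $P\ge b^{m-2}/m\ge2^m/(8m)$, where we used $(1-\frac1{2m})^m\ge\frac12$. By Markov's inequality,
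$$\mathbb P(U_i>mu,\ M\le u)\le8m2^{-m}\,\mathbb P(U_i>u).$$
Integrating over $u$ gives $\mathbb E(U_i-mM)^+\le8m^22^{-m}\,\mathbb EM$. Therefore $\mathbb E\max_iU_i\le(m+8Nm^22^{-m})\,\mathbb EM$. Adding (5) completes the proof. ∎

## 5 Solution Analysis and Discussion

A slow replay does not by itself imply a large gain, since a different plan might be fast. We first construct teams in which no such plan exists.

An *episode* is a policy for agents without tasks that stops after a bounded number of steps. Any idle agent may execute an action with any law from a given finite set. Let $w$ be the random sequence of steps of the episode and $D$ its real completion time. Write $\bar r=\mathbb E\,r(w)$ and $\bar D=\mathbb ED$.

**Lemma 6.** Consider an episode for $N$ agents, a law $\mu_0$ with second moment $s^2$, and a number $K>0$. There is a team of $N$ agents, using only $\mu_0$ and the laws of the episode, with a correct policy of gain at least
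$$\frac{\bar r-K}{\bar D+4s\sqrt N\log_2N+s\bar r/K}.\tag{6}$$
If the episode is $k$-wise with $k\ge2$, or team-wide, the policy can be chosen of the same kind.

**Proof.** *The team.* Arrange the agents in a binary tree of depth at most $\log_2N$, rooted at agent 1. A *closing sequence* has one pairwise step for each edge from the leaves upward, and then one for each edge from the root downward. In the team-wide case, it is a single step with group $\mathcal N$. All its actions have law $\mu_0$. It links every agent to every agent by a chain. It can be arranged in at most $4\log_2N$ layers of disjoint groups, so its expected execution time is at most $4s\sqrt N\log_2N$.

For each of the finitely many possible values of $w$, let $\hat w$ consist of:

- the steps of $w$, each labeled by its group and the laws of its actions;
- the closing sequence, whose $j$-th step is labeled $(w,j)$;
- $\lfloor r(w)/K\rfloor$ steps of agent 1 alone, with law $\mu_0$ and label *done*.

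Each label $\ell$ determines a group $I_\ell$. Give each $i\in I_\ell$ an action for $\ell$, with the indicated law, that provides a service $\pi_{i,\ell}$.

The TS of agent $i$ is the prefix tree of the projections of the sequences $\hat w$ onto $i$, with the leaves identified with the root. No projection is a prefix of another, because each contains a closing label that names $w$. Add silent self-loops with law $\mu_0$. The task of agent $i$ is
$$\phi_i=\mathsf G\bigwedge_{\ell:\ i\in I_\ell}\Big(\pi_{i,\ell}\rightarrow\bigwedge_{j\in I_\ell}\pi_{j,\ell}\Big).$$

*The policy.* Run the episode and wait for it to finish. Then execute the rest of $\hat w$, wait for it to finish, and repeat independently. This policy is correct. By the renewal-reward theorem, it provides *done* at a rate of at least $1/K$ times (6).

*The plans.* We show that no plan provides *done* at a rate above $1/K$. In a plan, whenever one member of $I_\ell$ executes $\ell$, all members do so in the same step. The non-silent actions of each agent form an infinite concatenation of projections. Neighbors in the tree execute their shared closing labels together, so they agree on the successive values of $w$. Hence all agents follow one sequence $\hat w_1\hat w_2\cdots$.

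For each $\ell$ and $j$, the $j$-th executions of $\ell$ by the members of $I_\ell$ lie in the same step. Every chain of $\hat w_1\hat w_2\cdots$ is therefore a chain of the plan. The closing sequences join longest chains of $w_1,\dots,w_n$ into one chain that ends at agent 1. So no *done* of $\hat w_n$ is provided before time $\sum_{j\le n}R(w_j)$.

The plan is fixed, so these summands are independent. They have finitely many distributions, and their sum is a.s. $\sum_{j\le n}r(w_j)+o(n)$. Agent 1 a.s. enters only $O(T)$ of the sequences $\hat w_j$ by time $T$, since each contains an action of agent 1 with law $\mu_0$. Thus *done* is provided at most $(T+o(T))/K$ times by time $T$. ∎

The bound (6) increases with $\bar r$. If laws $\mu_0$ with arbitrarily small $s$ are permitted, taking $K=\sqrt s$ shows that the supremum of the gain is at least $\bar r/\bar D$.

To match Lemma 3, we need an episode in which chains branch as freely as groups of size $k$ allow. We first find suitable paths in a tree.

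**Lemma 7.** Let $\mathfrak F$ be a finite set of laws, $k\ge2$ and $0<\lambda<\lambda_k(\mathfrak F)$. There are $B,\eta,\gamma>0$ and a periodic sequence $\mu_1,\mu_2,\dots$ in $\mathfrak F$ with the following property. Give the vertices at depth $j\ge1$ of the complete $k$-ary tree independent weights
$$\min(X',B)-\lambda(X+\eta),\tag{7}$$
where $X,X'$ are independent with law $\mu_j$. As $m\to\infty$ through multiples of the period, the probability that some path from the root to depth $m$ has weight at least $\gamma m$ tends to 1.

**Proof.** For $\mu\in\mathfrak F$ and $\theta\ge0$, put
$$\psi_\mu^B(\theta)=\ln\big(k\,\mathbb E\,e^{\theta(\min(X',B)-\lambda X)}\big).$$
This function is convex and continuous in $\theta$ and non-decreasing in $B$. It lies between $-\theta\lambda\,\mathbb EX$ and $\ln k+\theta B$.

Some $\mu$ has $\mathbb P(X'>\lambda X)>0$. Otherwise, for every $\lambda'>\lambda$, all expectations $\mathbb E\,e^{\theta(X'-\lambda'X)}$ would tend to 0 as $\theta\to\infty$, giving $\lambda_k(\mathfrak F)\le\lambda$. For this $\mu$, there are $\delta,B_0,\theta_0>0$ such that $\psi_\mu^B(\theta)\ge\delta(1+\theta)$ whenever $B\ge B_0$ and $\theta\ge\theta_0$.

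The relatively open sets $\{\theta\ge0\mid\max_\mu\psi^B_\mu(\theta)>0\}$ increase with $B$. They contain 0, and by (1) and monotone convergence they cover $[0,\theta_0]$. By compactness, one $B\ge B_0$ suffices. For this $B$ and some $\gamma>0$,
$$\max_\mu\psi_\mu^B(\theta)\ge4\gamma(1+\theta)\quad\text{for all }\theta\ge0 .$$
By Fact 2, a convex combination of the $\psi_\mu^B$ satisfies the same bound. Since $|\psi_\mu^B(\theta)|=O(1+\theta)$, we may round its coefficients to rationals $n_\mu/q$ with $\sum n_\mu=q$, and keep
$$\sum_\mu n_\mu\psi_\mu^B(\theta)\ge3\gamma q(1+\theta).$$

Use each $\mu$ exactly $n_\mu$ times in a period of length $q$, and set $\eta=\gamma/\lambda$. Observed every $q$ levels, the tree is a branching random walk with
$$\psi(\theta)=\sum_\mu n_\mu\psi_\mu^B(\theta)-q\gamma\theta\ge2\gamma q\theta .$$
Fact 1 gives the claim. ∎

**Lemma 8.** Under the assumptions of Lemma 7, for every large $T$ there is a $k$-wise episode with laws in $\mathfrak F$ such that $N=O(T)$, $\bar D\le T+o(T)$ and $\bar r\ge\lambda T-O(1)$.

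**Proof.** Take the parameters from Lemma 7 and a large multiple $m$ of the period. The value of $m$ is fixed below and does not depend on $T$.

*The episode.* We first describe an infinite process with an unlimited supply of new agents. Every step starts at a multiple of $\eta$, has $k$ members, and has a *phase* $j\in\{1,\dots,m\}$. Its actions have law $\mu_j$. One step of phase 1 starts at time 0. An agent that completes an action joins a step of the cyclically next phase at the first multiple of $\eta$ that is not before the completion. Its consecutive start times thus differ by at least $\eta$ and at most $X+\eta$.

The *children* of an execution are the $k$ executions in the next step of its agent. The *family* of a phase-1 step consists of its executions and their descendants through phase $m$. We impose one rule on the grouping: two executions of phase $j<m$ in a common family must have different next steps. Every family is then a complete $k$-ary tree of depth $m$.

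An execution of phase $j$ belongs to at most $k^{j-1}$ families, each with at most $k^j$ executions of that phase. It therefore conflicts with fewer than $k^{2m}$ others. At each multiple of $\eta$ and for each phase, greedily color the waiting agents with $k^{2m}$ colors so that conflicting agents differ. Split each color class into groups of $k$, filling its last group with new agents. This obeys the rule and uses at most $mk^{2m+1}$ new agents per multiple of $\eta$.

The episode consists of the steps started by time $T$. It has $O(T)$ agents and $O(T^2)$ executions. For every $\epsilon>0$,
$$\bar D\le T+\epsilon T+O(T^2)\max_{\mu\in\mathfrak F}\mathbb E(X-\epsilon T)^+ .$$
Finite variance gives $x\,\mathbb E(X-x)^+\to0$ as $x\to\infty$. Hence $\bar D\le T+o(T)$.

*A long chain.* In the infinite process, give each execution the weight (7). We build a chain from *blocks*. Each block begins in a phase-1 step, called its *root*, and the first root is the step at time 0.

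Call a leaf of the root's family *good* if the path to it has weight at least $\gamma m$. Along such a path $\sum(X+\eta)\le mB/\lambda$, so a good leaf starts at most $mB/\lambda$ after the root.

Put $J=\lceil B/(\lambda\eta)\rceil+2$. The *fallback path* consists of $Jm$ consecutive executions of the root's lowest-numbered agent, beginning in the root. Its last execution has phase $m$ and starts at least $(Jm-1)\eta>mB/\lambda$ after the root. It therefore comes after all good leaves.

The block is the path to the first good leaf in step order, with ties broken by agent number. If there is no good leaf, the block is the fallback path. In both cases, the index of the block's last step is a stopping time for $(\mathcal F_n)$, and the block is determined at that index. The next step of the block's last agent has phase 1 and is the next root.

Condition on the history at the end of the preceding block. The position of a step in the new family is determined before its durations are drawn, and every position is eventually filled. The weights in the family are therefore independent and distributed as in Lemma 7. For the same reason, each duration on the fallback path has its prescribed law.

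Let $p_m$ be the probability that there is no good leaf, and let $\sigma^2=\max_\mu\mathbb E(X+\eta)^2$. By the Cauchy–Schwarz inequality, the conditional expected weight of the block is at least
$$\gamma m(1-p_m)-\lambda Jm\sigma\sqrt{p_m}.$$
Since $p_m\to0$ and $J$ does not depend on $m$, we can fix $m$ so that this is nonnegative.

Stop after the first block at which the sum of $X+\eta$ along the chain exceeds $T$. This takes at most $T/\eta+1$ blocks. By optional stopping, the expected total weight is nonnegative. So the expected sum of $\min(X',B)$ along the chain is at least $\lambda T$. The last block contributes at most $JmB$ to this sum. All earlier blocks lie within $[0,T]$ and form a chain of the episode. Thus $\bar r\ge\lambda T-JmB$. ∎

**Theorem 1.** Let $k\ge2$ and let $\mathfrak F$ be a finite nonempty set of laws. Over all teams of any size with laws in $\mathfrak F$, and all their correct $k$-wise policies, the supremum of the gain equals $\lambda_k(\mathfrak F)$. It is finite if and only if every law in $\mathfrak F$ has $\mathbb E\,e^{\theta X}<\infty$ for some $\theta>0$.

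**Proof.** Lemmas 1–3 bound the gain by every $\lambda$ admissible in (1). For $\lambda<\lambda_k(\mathfrak F)$, apply Lemma 6 to the episode of Lemma 8, with any $\mu_0\in\mathfrak F$ and $K=\sqrt T$. The lower limit of (6) as $T\to\infty$ is at least $\lambda$.

The expectation in (1) equals $\mathbb E\,e^{\theta X}\cdot\mathbb E\,e^{-\theta\lambda X}$. The second factor is positive and tends to 0 as $\lambda\to\infty$. This proves the last claim. ∎

We next fix the team size and allow arbitrarily different speeds.

**Theorem 2.** Let $X$ have a law of mean 1, and let $N\ge2$. Consider all teams of $N$ agents in which each duration is distributed as a positive multiple of $X$. The supremum of the gain over their correct policies lies between $\Lambda_N(X)/16$ and $\Lambda_N(X)$. The lower bound holds already for 2-wise policies.

**Proof.** The upper bound follows from Lemmas 1, 2 and 4.

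For the lower bound, choose $\lambda$ such that the event $A=\{X'>\lambda X\}$ satisfies $\mathbb E[X;A]=1/N$. This is possible because $X'/X$ has no atoms. Substituting this $\lambda$ in (2) gives $\Lambda_N(X)\le N\,\mathbb E[X';A]$.

Let agent 1 be a dispatcher and the others workers. Requests arrive during $[0,T]$ as a Poisson process of rate $a=(N-1)/4$. If a worker is free at an arrival, it makes a joint step with the dispatcher, in which the worker starts a job distributed as $X$. Otherwise the request is discarded. When a job ends, its worker makes another joint step with the dispatcher. All actions other than jobs are *short*. Treat them for now as instantaneous.

Attach an independent pair $(X,X')$ to every request, served or not. A request at time $t$ has the interval $[t,t+X]$, and it is *marked* if $A$ holds. Call a request *clear* if its arrival lies in fewer than $N-1$ earlier intervals and in no earlier marked interval.

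The expected number of earlier intervals covering a given time is at most $a$. The expected number of marked ones is at most $a/N\le1/4$. By Markov's inequality, a request is clear with probability at least $1/2$, independently of its own pair.

Requests that are clear and marked are served and have disjoint intervals. The dispatcher joins their jobs into one chain. Hence
$$\bar r\ge\frac{aT}2\,\mathbb E[X';A]\ge\frac{N-1}{8N}\Lambda_N(X)\,T\ge\frac{\Lambda_N(X)}{16}\,T .$$
Also $\bar D\le T+\sqrt{aT\,\mathbb EX^2}$.

Now let short actions be distributed as $\epsilon X$. Start no further steps after $L$ steps, or once an arrival or a job completion occurs during a short action. For fixed $T$, the idealized process a.s. has finitely many events, at distinct times. So the probability of an early stop tends to 0 as $L\to\infty$ and $\epsilon\to0$, and both estimates hold in the limit by dominated convergence. Apply Lemma 6 with $\mu_0$ the law of a sufficiently small multiple of $X$, and let $T\to\infty$. ∎

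**Theorem 3.** Consider all teams of $N\ge2$ agents with arbitrary laws.

(i) The supremum of the gain over correct team-wide policies lies between $\log_2N-1$ and $\log_2N+2\log_2\log_2N+O(1)$.

(ii) The supremum over all correct policies is exactly $N$. The same holds for 2-wise policies.

**Proof.** For the upper bound in (i), use Lemma 5 with $m=\lceil\log_2N+2\log_2\log_2N\rceil+1$. For that in (ii), use Lemma 4 with $\lambda=0$ and $h=1$. In both cases conclude by Lemmas 1 and 2.

For the lower bounds, let a duration be *long*, uniform on $[1,1+\epsilon]$, with probability $p$. Otherwise let it be *short*, uniform on $(0,\epsilon)$. Steps start only at times $0,\epsilon,\dots,(L-1)\epsilon$, so $D\le1+L\epsilon$. We choose $p$ small, then $L$ large, and then $\epsilon$ small. By Lemma 6, it remains to bound $\bar r$ from below in this limit.

(i) Each agent repeats a step alone until its first long execution. Let $G_i$ count the executions of agent $i$ that are short in reality and long in the replay. The $G_i$ are independent, and $\bar r\ge\mathbb E\max_iG_i$. As $L\to\infty$,
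$$\mathbb P(G_i\ge j)\to\Big(\frac{1-p}{2-p}\Big)^j,$$
which tends to $2^{-j}$ as $p\to0$. This is the tail of $\lfloor E_i/\ln2\rfloor$, where $E_i$ is exponential with mean 1. The maximum of $N$ independent copies of $E_i$ has mean at least $\ln N$. So the lower limit of $\bar r$ is at least $\log_2N-1$.

(ii) Two agents repeat a joint step until one of their executions is long. The other agent continues in the same way with a new partner, and so on. When no partner is left, the remaining agent continues alone until its own execution is long. This gives $N$ stages. If both executions of a step are long, the episode ends. The probability of this tends to 0 with $p$.

One chain passes through all steps. In a step whose real durations are all short, it takes the execution with the larger replay duration. In any other step it takes the short execution, or an arbitrary one if there is none.

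As $L\to\infty$, a stage with two agents has on average $(1-p)^2/(1-(1-p)^2)$ steps of the first kind. Each has a long replay duration with probability $1-(1-p)^2$. So the stage, if reached, contributes at least $(1-p)^2$ to the expected length of the chain. Likewise, the last stage contributes at least $1-p$. The lower limit of $\bar r$ is therefore at least $N$. ∎

The plans of Lemma 2 are obtained by sampling durations, which requires knowing the laws. If only tail bounds are known, one can plan for unit durations and still lose only a constant factor.

**Corollary 1.** Fix a team, a service $\pi$ and $k\ge2$. Suppose that $a,b,\theta,\theta'>0$ satisfy
$$k\,\mathbb E\,e^{\theta(a-X)}\le1\qquad\text{and}\qquad k\,\mathbb E\,e^{\theta'(X-b)}\le1$$
for every action. Take a periodic $k$-wise plan whose rate of $\pi$ under unit durations is at least $1-\epsilon$ times the supremum over such plans. Under the true laws, its rate of $\pi$ is at least $(1-\epsilon)a/b$ times any rate attained by a correct $k$-wise policy.

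**Proof.** Let $\nu^*$ be that supremum. Following Remark 2, apply Lemmas 1–3 with $X'=1$ and $\lambda=1/a$. They show that no correct $k$-wise policy attains a rate above $\nu^*/a$.

Next, view the chosen plan under unit durations as a policy, and replay it under the true laws. Apply (4) with $\lambda=b$ and let $\delta\to0$. Every completion time is a.s. at most $b$ times its unit-duration value plus one finite random constant. The true rate is thus at least $(1-\epsilon)\nu^*/b$. ∎

Theorem 1 and Example 1 bear directly on the restriction noted in Remark 3 of [17]. Suppose that the event-triggered algorithm is correct for a team and that its dynamic classes have at most $k$ members. Then there is a periodic plan in which only the members of one class wait for each other. Its slowdown is at most any prescribed factor larger than $\lambda_k(\mathfrak F)$. If the simulated schedule is replayed without closing a cycle, (4) bounds the completion time of every individual action. These statements concern execution time; they do not reduce the cost of finding a correct policy.

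## 6 Example

**Exponential durations.** Let the laws be exponential, with smallest mean 1 and largest mean $\rho$. For mean $d$, the condition in (1) reads $(1-\theta d)(1+\lambda\theta d)\ge k$. So $\theta d$ must lie between the roots of $\lambda x^2-(\lambda-1)x+k-1$. A common $\theta$ exists exactly when the roots are positive with ratio at least $\rho$. This means $\lambda>1$ and
$$\frac{(\lambda-1)^2}{\lambda(k-1)}\ge\frac{(1+\rho)^2}{\rho}.$$
Hence
$$\lambda_k(\mathfrak F)=\big(\sqrt\kappa+\sqrt{\kappa+1}\big)^2,\qquad\kappa=\frac{(k-1)(1+\rho)^2}{4\rho}.$$
For $k=2$ and $\rho=1$, this is $3+2\sqrt2\approx5.83$. For large $\rho$, it is asymptotic to $(k-1)\rho$. This quantifies the observation of [17] that heterogeneity favors adaptation.

If $\rho$ is unrestricted and $N$ is fixed, Theorem 2 applies. Here $\mathbb E(X'-\lambda X)^+=1/(1+\lambda)$, so $\Lambda_N(X)=2\sqrt N-1$, and the largest gain has order $\sqrt N$.

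**Bounded durations.** Let all durations be uniform on $[5,10]$, a continuous version of the first experiment in [17]. The inequality $\sinh(x)/x\le e^{x^2/6}$ gives
$$\inf_{\theta>0}\ln\mathbb E\,e^{\theta(X'-\lambda X)}\le-\frac{27(\lambda-1)^2}{2(1+\lambda^2)}\qquad(\lambda>1).$$
At $\lambda=1.39$, the right side is below $-\ln2$. So no pairwise replanning method beats fixed plans by more than 39%, for any tasks and any number of robots. Corollary 1 applies with $k=2$, $a=5.8$ and $b=9.2$.

**The cost of team-wide synchronization.** Place an even number $N\ge4$ of agents on a ring. Each must collaborate alternately with its two neighbors, and all durations are exponential with mean 1. The plan that alternates the two perfect matchings gives each agent one collaboration per unit of time under unit durations. The second condition of Corollary 1 holds with $k=2$ and $b=2.68$. By the second half of its proof, the true rate is at least $1/2.68$ for every $N$.

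A team-wide policy can collaborate only in steps with group $\mathcal N$. Consecutive such steps are separated by at least the maximum of $N$ exponential durations. Its rate is therefore at most $1/\ln N$, however it replans.

## 7 Summary and Future Work

For independent durations with atomless laws of finite variance, we have determined the largest gain of replanning over fixed plans. The answer is exact for groups of bounded size and any finite set of laws. When those laws have exponential moments, fixed periodic plans stay within a constant factor of every such replanning method, whatever the team size and the tasks. For a fixed team size and unrestricted laws, the largest gain is logarithmic under team-wide synchronization and linear under subset synchronization.

The extremal teams have large TSs and may have many possible partners per agent. The exact gain for a prescribed dependency graph, or for small models, remains open. So does the case of durations that are correlated over time.

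## References

[1] C. Baier and J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

[2] A. Berndt, N. van Duijkeren, L. Palmieri, A. Kleiner, and T. Keviczky. Receding horizon re-ordering of multi-agent execution schedules. *IEEE Transactions on Robotics*, 40, 2024.

[3] J. D. Biggins. The first- and last-birth problems for a multitype age-dependent branching process. *Advances in Applied Probability*, 8(3):446–459, 1976.

[4] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1(1):19–42, 1973.

[5] C.-S. Chang and R. Nelson. Bounds on the speedup and efficiency of partial synchronization in parallel processing systems. *Journal of the ACM*, 42(1):204–231, 1995.

[6] S. Cox and M. Veraar. Vector-valued decoupling and the Burkholder–Davis–Gundy inequality. arXiv:1107.2218, 2011.

[7] B. C. Dean, M. X. Goemans, and J. Vondrák. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Mathematics of Operations Research*, 33(4):945–964, 2008.

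[8] M. Guo and D. V. Dimarogonas. Multi-agent plan reconfiguration under local LTL specifications. *International Journal of Robotics Research*, 34(2):218–235, 2015.

[9] A. Gupta, A. Kumar, V. Nagarajan, and X. Shen. Stochastic load balancing on unrelated machines. *Mathematics of Operations Research*, 46(1), 2021.

[10] A. Gupta, V. Nagarajan, and S. Singla. Adaptivity gaps for stochastic probing: Submodular and XOS functions. In *ACM-SIAM Symposium on Discrete Algorithms*, 2017.

[11] M. Kloetzer, X. C. Ding, and C. Belta. Multi-robot deployment from LTL specifications with reduced communication. In *IEEE Conference on Decision and Control and European Control Conference*, pages 4867–4872, 2011.

[12] J. Lipman and Q. F. Stout. Analysis of delays caused by local synchronization. *SIAM Journal on Computing*, 39(8), 2010.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

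[14] W. Schnyder, V. N. Hartmann, and S. Coros. Multi-robot multi-goal motion planning with stochastic skills. arXiv:2610.07784, 2026.

[15] Z. Shi. *Branching Random Walks*. Lecture Notes in Mathematics 2151. Springer, 2015.

[16] J. Tumova and D. V. Dimarogonas. Decomposition of multi-agent planning under distributed motion and task LTL specifications. In *IEEE Conference on Decision and Control*, 2015. arXiv:1610.08379.

[17] J. Tumova and D. V. Dimarogonas. Multi-agent planning under local LTL specifications and event-based synchronization. *Automatica*, 70:239–248, 2016. arXiv:1610.08380.

[18] A. Ulusoy, S. L. Smith, X. C. Ding, C. Belta, and D. Rus. Optimality and robustness in multi-robot path planning with temporal logic constraints. *International Journal of Robotics Research*, 32(8):889–911, 2013.
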